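\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfz}{\boldsymbol{z}}
\newcommand{\bfq}{\boldsymbol{q}}
\newcommand{\bfX}{\boldsymbol{X}}
\newcommand{\bfY}{\boldsymbol{Y}}
\newcommand{\bfZ}{\boldsymbol{Z}}
\newcommand{\bfone}{\boldsymbol{1}}
\newcommand{\bfSigma}{\boldsymbol{\Sigma}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title{Recovering the Correlations of Some Gaussian Sequences\\ from the Time of the Second Record}
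\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a zero-mean Gaussian sequence with stationary increments and no ties, we prove that the law of the arrival time $T(2)$ of the second record determines the correlations of the increments. In particular, it identifies a stationary standard Gaussian sequence among those whose correlations $\rho_n$ tend to zero.
We then study what the tail of this law retains, for stationary Gaussian sequences that satisfy Berman's condition $\rho_n\log n\to0$. In this class the difference $\Pr(T(2)=n+1)-1/\{n(n+1)\}$ is $o(n^{-3})$ only for independent variables. If some correlation is positive, we give a sharp lower bound on the difference, valid along a subsequence, in terms of the largest correlation and its multiplicity. If exactly $\nu<\infty$ correlations are non-zero and these are negative, the difference is $-2\nu n^{-3}+o(n^{-3})$. Regularly varying correlations with a sufficiently slow polynomial decay can be recovered asymptotically from the tail.
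The identification result is extended to multivariate Gaussian sequences.
\end{abstract}

\section{Introduction}

Let $\{X_n,n\ge1\}$ be a sequence of random variables (rvs) with no ties, meaning that $\Pr(X_i=X_j)=0$ for $i\ne j$. Write $M_{i:j}=\max(X_i,\dots,X_j)$. Let $R_n$ be the indicator of the event $\{X_n>M_{1:n-1}\}$ that $X_n$ is a record, with $R_1=1$. The second record arrives at time
\[
T(2)=\inf\{n\ge2:X_n>X_1\}.
\]
For independent and identically distributed (iid) rvs one has $\Pr(R_n=1)=1/n$, and the difference
\[
\Delta_n:=\Pr(T(2)=n+1)-\frac1{n(n+1)}
\]
vanishes for all $n$ \citep[e.g.,][]{ABN}. For a stationary Gaussian sequence, \citet{FKP} express $\Pr(R_n=1)$ and the law of $T(2)$ as normal orthant probabilities, computed from the correlations $\rho_h=\Cor(X_1,X_{1+h})$. Here we ask the inverse question. Can the correlations be recovered from the law of $T(2)$, and how much can be recovered from its tail?

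The known limit theorems suggest that little survives. Under the condition
\begin{equation}\label{eq:berman}
\rho_n\log n\to0,\qquad n\to\infty,
\end{equation}
of \citet{Berman}, maxima have the same limit law as in the iid case \citep[Ch.~4]{LLR}. Under stronger conditions, \citet{Haiman} and \citet{HP} show that the record times eventually coincide, up to a shift of their index, with those of a suitably coupled iid sequence. Dependence is visible in the first-order behavior of records when extremes cluster \citep{BPS}, and for partial sums of correlated rvs \citep{AGP}. All these results go from the process to its records. In the other direction, the joint laws of the signs of Gaussian increments give their correlations by the classical arcsine formula; see \citet{BS} for its use with order patterns. The law of $T(2)$, however, provides only one number for each $n$, and that number involves all the lags below $n$. We are not aware of earlier work on its inversion, or on the asymptotic size of $\Delta_n$ for Gaussian sequences.

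We first consider zero-mean Gaussian sequences with stationary increments and no ties. We prove that the first $n$ record probabilities and the first $n-2$ correlations of the increments determine each other. No mixing condition is needed. Within this class, therefore, the record probabilities of a symmetric random walk \citep{SA,MZ} occur only for a random walk. A stationary member of the class has the record probabilities $1/n$ only if it is exchangeable. The latter statement is false for non-Gaussian sequences.

We then consider stationary Gaussian sequences that satisfy \eqref{eq:berman}. Our main result implies that dependence always leaves a trace in the tail of $T(2)$:
\[
\text{either the sequence is iid, or}\quad\limsup_{n\to\infty}n^3|\Delta_n|\ge2 .
\]
If the largest correlation $r$ is positive, then $\Delta_n$ contains an explicit positive term of order $n^{-1-2/(1+r)}(\log n)^{-r/(1+r)}$. Condition \eqref{eq:berman} allows the long lags to contribute much more than this, with either sign, so the main task is to exclude a cancellation. We show that a cancellation would force the variance of $X_1+\dots+X_n$ to be negative. If no correlation is positive and $\nu<\infty$ of them are non-zero, then $n^3\Delta_n\to-2\nu$, whatever their values. We also prove that regular variation of $\rho_n$ is equivalent to regular variation of $\Delta_n$, in the range of polynomial decay where the long lags dominate. The same parameters $r$ and $\nu$ govern the rate of convergence of Gaussian maxima; see \citet{Rootzen} and \citet[Sec.~4.6]{LLR}.

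Finally, we extend the identification result to vector-valued sequences, using the second record times of the components.

Section \ref{sec:prelim} collects notation and tools, and Section \ref{sec:ident} contains the identification theorem. Section \ref{sec:expansion} develops an expansion of $\Delta_n$, from which the asymptotic results of Section \ref{sec:tail} are deduced. Section \ref{sec:multi} treats the multivariate case.

\section{Univariate Case}

\subsection{Preliminary results and notation}\label{sec:prelim}

A \emph{GSI sequence} is a zero-mean Gaussian sequence with no ties whose increments $\xi_k=X_{k+1}-X_k$ are stationary. We set $\kappa_h=\Cor(\xi_1,\xi_{1+h})$. A stationary standard Gaussian (SSG) sequence has zero mean and unit variance, and we always assume that $\rho_h<1$ for $h\ge1$. Thus every SSG sequence is a GSI sequence. Record times are unchanged by a strictly increasing transformation, so our results apply to the corresponding Gaussian copula models as well.

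We write $\Phi$ and $\phi$ for the standard normal distribution function and density. Their bivariate versions with correlation $s$ are $\Phi_2(\cdot,\cdot;s)$ and $\phi_2(\cdot,\cdot;s)$. The letter $C$ denotes a constant whose value may change. We use four known results.

\begin{itemize}
\item[(F1)] \citep{Plackett}. If $(Z_1,\dots,Z_n)$ is standard Gaussian with a positive definite correlation matrix $(\gamma_{ij})$, then
\[
\frac{\partial}{\partial\gamma_{ij}}\Pr(Z_k\le0\ \forall k)=\phi_2(0,0;\gamma_{ij})\Pr(Z_k\le0\ \forall k\ne i,j\mid Z_i=Z_j=0).
\]
Also $\partial\Phi_2(x,y;s)/\partial s=\phi_2(x,y;s)$, so $\Phi_2(x,y;s)$ is strictly increasing in $s\in[-1,1]$.

\item[(F2)] \citep[Theorem 4.2.1 and Lemma 4.3.2]{LLR}. If $(Z_1,\dots,Z_n)$ is standard Gaussian and $|\gamma_{ij}|\le\delta<1$ for $i\ne j$, then
\[
\bigl|\Pr(\max_kZ_k\le u)-\Phi(u)^n\bigr|\le C_\delta\sum_{i<j}|\gamma_{ij}|e^{-u^2/(1+|\gamma_{ij}|)}.
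\]
Under \eqref{eq:berman}, $n\sum_{h\le n}|\rho_h|e^{-v_n^2/(1+|\rho_h|)}\to0$ whenever $n(1-\Phi(v_n))$ is bounded.

\item[(F3)] \citep{Prekopa}. Marginals of log-concave functions are log-concave. Hence $u\mapsto\Pr(\max_kZ_k\le u)$ is log-concave for a non-degenerate Gaussian vector.

\item[(F4)] \citep[Karamata's theorem;][Sec.~1.5]{BGT}. If $\tau_n>0$ is regularly varying with index $\sigma$, then $\sum_{k\le n}\tau_k\sim n\tau_n/(1+\sigma)$ for $\sigma>-1$, and $\sum_{k>n}\tau_k\sim n\tau_n/|1+\sigma|$ for $\sigma<-1$.
\end{itemize}

The first lemma is a conditional and strict form of the inequality of \citet{Slepian}.

\begin{lemma}\label{lem:mono}
Let $(U,V,\bfZ)$ and $(U',V',\bfZ')$ be zero-mean Gaussian vectors, where $U,V,U',V'$ are scalars, such that $(U,\bfZ)\overset{d}{=}(U',\bfZ')$ and $(V,\bfZ)\overset{d}{=}(V',\bfZ')$. Let $f,g$ be real measurable functions and let $\Pr(\bfZ\in A)>0$. If
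\[
\Pr(U>f(\bfZ),V>g(\bfZ),\bfZ\in A)=\Pr(U'>f(\bfZ'),V'>g(\bfZ'),\bfZ'\in A),
\]
then $\E(UV)=\E(U'V')$.
\end{lemma}
\begin{proof}
Given $\bfZ=\bfz$ and $\bfZ'=\bfz$, the pairs $(U,V)$ and $(U',V')$ have the same means and variances. Their conditional covariances do not depend on $\bfz$ and differ by $\E(UV)-\E(U'V')$. If one of the conditional variances vanishes, both conditional covariances vanish and we are done. Otherwise, by (F1), the pair with the larger covariance would give a strictly larger conditional probability for every $\bfz\in A$.
\end{proof}

\begin{lemma}\label{lem:rev}
For a GSI sequence and $n\ge2$,
\begin{gather}
\Pr(R_n=1)=\Pr(T(2)>n)\ge\frac1{2(n-1)},\label{eq:rev1}\\
2\Pr(T(2)=n+1)=\Pr(X_1>M_{2:n},\,X_{n+1}>M_{2:n}).\label{eq:rev2}
\end{gather}
\end{lemma}
\begin{proof}
The vectors $(\xi_1,\dots,\xi_n)$ and $(-\xi_n,\dots,-\xi_1)$ have the same law. So the law of the ranks of a block of observations is invariant under time reversal, which gives the equality in \eqref{eq:rev1}. The event on the right of \eqref{eq:rev2} is, up to a null set, the disjoint union of $\{T(2)=n+1\}$ and its reversal. Finally, the largest of $X_1,\dots,X_{2n-2}$ exceeds its $n-1$ successors if its index is below $n$, and its $n-1$ predecessors otherwise. Hence $1\le(2n-2)\Pr(R_n=1)$.
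\end{proof}

\begin{rem}
By \eqref{eq:rev1} the expected number of records of a GSI sequence is infinite. In particular, no SSG sequence meets the hypothesis under which \citet[Proposition 2.6]{FKP} obtain the value $2$. The right-hand side of \eqref{eq:rev2} is the probability of a given edge of length $n$ in the horizontal visibility graph, which \citet{LLBL} compute for iid rvs. Our results can therefore also be read as statements about that graph.
\end{rem}

\subsection{Identification of Gaussian sequences by their records}\label{sec:ident}

By \eqref{eq:rev1}, the law of $T(2)$ and the record probabilities carry the same information. The symmetric form \eqref{eq:rev2} makes it possible to recover the correlations one lag at a time.

\begin{theorem}\label{thm:ident}
Let $\{X_k\}$ and $\{X_k'\}$ be GSI sequences and let $n\ge3$. Then $\Pr(R_k=1)=\Pr(R_k'=1)$ for all $k\le n$ if and only if $\kappa_h=\kappa_h'$ for all $h\le n-2$. Thus the law of $T(2)$ determines the law of the increments up to a scale factor.
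\end{theorem}
\begin{proof}
Rescale both sequences so that their increments have unit variance. The indicators $R_1,\dots,R_n$ are functions of $\xi_1,\dots,\xi_{n-1}$, so equal correlations give equal probabilities.

Conversely, suppose that the record probabilities agree up to time $n$. Let $2\le k\le n-1$, and assume that $\kappa_h=\kappa'_h$ for $h\le k-2$; for $k=2$ this is no assumption. Put $U=-\xi_1$, $V=\xi_k$ and $\bfZ=(\xi_2,\dots,\xi_{k-1})$, where $\bfZ$ is empty if $k=2$. The laws of $(U,\bfZ)$ and $(V,\bfZ)$ involve only lags up to $k-2$, so they are the same for both sequences. By Lemma \ref{lem:rev},
\[
2\{\Pr(R_k=1)-\Pr(R_{k+1}=1)\}=\Pr(U>M_{2:k}-X_2,\ V>M_{2:k}-X_k).
\]
Both $M_{2:k}-X_2$ and $M_{2:k}-X_k$ are functions of $\bfZ$. Lemma \ref{lem:mono} gives $\kappa_{k-1}=\kappa_{k-1}'$, and the assertion follows by induction.
\end{proof}

\begin{cor}\label{cor:ident}
\begin{itemize}
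\item[(i)] Two SSG sequences have the same law of $T(2)$ if and only if $1-\rho_h'=c(1-\rho_h)$ for some $c>0$ and all $h\ge1$. If in addition both correlation functions tend to zero, they are equal.
\item[(ii)] A SSG sequence has $\Pr(R_n=1)=1/n$ for all $n$ if and only if $\rho_1=\rho_2=\cdots$.
\item[(iii)] A GSI sequence has $\Pr(R_{n+1}=1)=\binom{2n}{n}4^{-n}$ for all $n$ if and only if its increments are independent.
\end{itemize}
\end{cor}
\begin{proof}
The ratios $(1-\rho_h)/(1-\rho_1)=\Var(\xi_1+\dots+\xi_h)/\Var(\xi_1)$ and the correlations $\kappa_h$ determine each other. This gives the equivalence in (i), and letting $h\to\infty$ gives $c=1$. For (ii), compare with an iid sequence. For (iii), compare with a Gaussian random walk, which has the stated record probabilities \citep{SA}.
\end{proof}

The Gaussian assumption cannot be omitted.

\begin{example}
Let $f$ and $g$ be non-zero continuous functions on $[0,1]$, bounded by one in absolute value and with integral zero. Let $f$ vanish on $[1/2,1]$ and $g$ on $[0,1/2]$. The Markov chain with uniform initial law and transition density $1+f(x)g(y)$ is stationary. It is not exchangeable, because the density of $(X_1,X_2)$ is not symmetric. Expand the density $\prod_{k<n}\{1+f(x_k)g(x_{k+1})\}$ and integrate over $\{x_1,\dots,x_{n-1}<x_n\}$. Terms with two adjacent factors vanish since $fg=0$. Every other non-constant term produces a factor $g(x_n)\int_0^{x_n}f$ or $\int_0^{x_n}g\int_0^{x_n}f$, and both are identically zero. Hence $\Pr(R_n=1)=1/n$ for all $n$. The same argument with $x_1$ in place of $x_n$ gives $\Pr(T(2)>n)=1/n$.
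\end{example}

\subsection{An expansion under Berman's condition}\label{sec:expansion}

In this section $\{X_n\}$ is a SSG sequence that satisfies \eqref{eq:berman}. Set
\[
r=\sup_{h\ge1}\rho_h\in[0,1),\qquad\beta=\frac{1-r}{1+r},\qquad c_n=\frac2{n(n+1)}\sum_{h=1}^n(n+1-h)\rho_h .
\]
Since $\rho_n\to0$, the spectral measure has no atoms, so every finite correlation matrix of the sequence is positive definite. The number $c_n$ is the average correlation between two of $X_1,\dots,X_{n+1}$, and the sum of these rvs has variance $(n+1)(1+nc_n)$. Together with \eqref{eq:berman} this gives
\begin{equation}\label{eq:cn}
-1/n<c_n\le r,\qquad c_n=o(1/\log n).
\end{equation}

We interpolate between $(X_1,\dots,X_{n+1})$ and an exchangeable vector. Let $c=c_n$ if $r>0$, and $c=0$ if $r=0$. For $t\in[0,1]$ and $1\le h\le n$ put
\[
d_h=\rho_h-c,\qquad s_h=c+td_h .
\]
Let $(Y_0,\dots,Y_n)$ be standard Gaussian with $\Cor(Y_i,Y_j)=s_{|i-j|}$ for $i\neq j$. Its correlation matrix $\bfSigma$ is positive definite by \eqref{eq:cn}. Define
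\[
P(t)=\Pr\Bigl(\max_{0<k<n}Y_k<Y_0<Y_n\Bigr).
\]
Exchangeability gives $P(0)=1/\{n(n+1)\}$, so $\Delta_n=\int_0^1P'(t)\diff t$. All estimates below hold as $n\to\infty$, uniformly in $t$ and in the indices involved.

The eigenvalues of the submatrices $\bfSigma_S$ with $|S|\le4$ are bounded away from zero. By convexity it suffices to check this for $t=0$, where $c\to0$, and for $t=1$. In the latter case, any sequence of sets $S$ has a subsequence along which each gap between consecutive points is constant or tends to infinity. The limiting matrix is then block diagonal with positive definite blocks.

Fix $\eta$ with
\begin{equation}\label{eq:eta}
0<\eta<\beta^2/10,\qquad\text{and also }\ \eta<1-\beta\ \text{ if }r>0 .
\end{equation}
Put $\ell=n^\eta$ and call a gap \emph{short} if its length is at most $\ell$. Points joined by short gaps form a \emph{cluster}. Call a lag $h$ \emph{leading} if $\rho_h=r$ or if $r=0$. Define $u_n$ by $1-\Phi(u_n)=1/n$, so that $u_n^2\sim2\log n$ and $\phi(u_n)\sim u_n/n$. By \eqref{eq:berman} and \eqref{eq:cn},
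\begin{equation}\label{eq:sh}
s_h\le tr+o(1)\quad\text{for all }h,\qquad s_h=o(u_n^{-2})\quad\text{for }h>\ell/2 .
\end{equation}
Finally, let
\[
\varphi_n(s)=\phi_2(u_n,u_n;s)=\frac{e^{-u_n^2/(1+s)}}{2\pi\sqrt{1-s^2}},\qquad a(s)=\frac2{1+s}.
\]
Then $\varphi_n(0)\sim u_n^2/n^2$, and $\varphi_n(s_h)\le n^{-1-\beta+o(1)}$ for all $h$.

\begin{lemma}\label{lem:far}
Fix $K>0$. Let $S\subset\{0,\dots,n\}$ have at most four points, and let $F$ be the set of indices at distance more than $\ell$ from $S$. For $\bfx\in[-Ku_n,Ku_n]^S$ put
\[
H(z)=\Pr\Bigl(\max_{k\in F}Y_k<u_n+z/u_n\Bigm|\bfY_S=\bfx\Bigr).
\]
Then $H(z)\to\exp(-e^{-z})$ for each $z$, uniformly in $S$ and $\bfx$. Moreover, for every $p>0$ there is a $C$ such that, for large $n$, $H(z)\le Ce^{pz}$ for all $z$, $S$ and $\bfx$.
\end{lemma}
\begin{proof}
Let $u=u_n+z/u_n$. Since $|F|\sim n$, we have $\Phi(u)^{|F|}\to\exp(-e^{-z})$. As $|s_h|\le\max(|\rho_h|,|c|)$, (F2) shows that $\Pr(\max_FY_k<u)$ differs from $\Phi(u)^{|F|}$ by at most
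\[
Cn\sum_{h\le n}|\rho_h|e^{-u^2/(1+|\rho_h|)}+Cn^2|c|e^{-u^2/(1+|c|)}=o(1)+O(|c|\log n)=o(1).
\]
The conditional law of $(Y_k)_{k\in F}$ is the law of $(Y_k+\bfSigma_{k,S}\bfSigma_S^{-1}(\bfx-\bfY_S))_{k\in F}$. By \eqref{eq:sh}, the largest absolute value of the added terms is $o(1/u_n)$ in probability. This proves the limit.

Choose $z_0$ with $e^{-z_0}-e^{-z_0-1}>p$. For large $n$ we have $\log H(z_0+1)-\log H(z_0)\ge p$. By (F3), $H(z)\le e^{p(z-z_0)}$ for $z\le z_0$. The same bound is trivial for $z>z_0$.
\end{proof}

The derivative $P'(t)$ will be expressed through densities of triple ties. For $1\le i<j\le n$ let $S=\{0,i,j,n\}$, which has three points if $j=n$, and let $f_S$ be the density of $\bfY_S$. Put
\[
G(u,v)=\Pr(Y_k<u\ \forall k\notin S\mid Y_0=Y_i=Y_j=u,\,Y_n=v),
\]
where $v=u$ if $j=n$, and define
\[
J_{in}=\int_\R f_S(u,u,u)G(u,u)\diff u,\qquad
J_{ij}=\iint_{v>u}f_S(u,u,u,v)G(u,v)\diff v\diff u\quad(j<n).
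\]
We also set $J_{ji}=J_{ij}$.

\begin{lemma}\label{lem:ties}
\begin{itemize}
\item[(a)] If $S$ has two short gaps, then $J_{ij}\le n^{-2-4\beta/3+o(1)}$.
\item[(b)] Suppose that $S$ has at most one short gap. Put $s=s_h$ if it has one, of length $h$, and $s=0$ otherwise. Then $J_{ij}=O(\varphi_n(s)n^{2-|S|})$.
\item[(c)] In (b), suppose that there is no short gap, or that the short gap joins two of the points $0,i,j$ and its length is a leading lag. Then
\[
J_{ij}\sim\Gamma\bigl(a(s)+|S|-2\bigr)\,\varphi_n(s)\,n^{2-|S|}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
We have $f_S(\bfx)\le Ce^{-\|\bfx\|^2/8}$. For a suitably large $K$, the region $\max(|u|,|v|)>Ku_n$ therefore contributes less than any prescribed power of $1/n$. Since $\varphi_n(s)\ge n^{-C}$, it can be ignored. On the remaining region write $u=u_n+z/u_n$. By Lemma \ref{lem:far}, for any fixed $p$,
\begin{equation}\label{eq:G}
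G(u,v)\le H(z)\le C\min(1,e^{pz}).
\end{equation}
By \eqref{eq:sh}, replacing the correlations between different clusters of $S$ by zero changes $\bfSigma_S^{-1}$ by $o(u_n^{-2})$. On our region, $f_S$ is thus $1+o(1)$ times the product of the densities of the clusters.

(a) Fix $\eps\in(0,1)$. If $u<(1-\eps)u_n$, then $G\le Cn^{-p\eps}$ by \eqref{eq:G}, and this part is negligible when $p$ is large. Otherwise all coordinates are at least $(1-\eps)u_n$. For a cluster $I$ with $k$ points, the Cauchy--Schwarz inequality gives
\[
\bfx_I^\top\bfSigma_I^{-1}\bfx_I\ge\frac{(\bfone^\top\bfx_I)^2}{\bfone^\top\bfSigma_I\bfone}\ge(1-\eps)^2u_n^2\,\frac{k-o(1)}{1+(k-1)r}.
\]
The two clusters have sizes $2$ and $2$, or $1$ and $3$, and
\[
\frac4{1+r}=2+2\beta,\qquad1+\frac3{1+2r}=2+\beta+\frac\beta{1+2r}.
\]
Both numbers are at least $2+4\beta/3$. Hence $f_S\le n^{-(1-\eps)^2(2+4\beta/3)+o(1)}$ on a region of area $O(\log n)$. As $\eps$ is arbitrary, (a) follows.

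(b) Let $\bfq=\bfSigma_S^{-1}\bfone$. Its entries are $1/(1+s)+o(1)$ at the ends of the short gap and $1+o(1)$ elsewhere. In particular they lie in $[1/3,C]$, and their sum is $a(s)+|S|-2+o(1)$. Put $\bfz=(z,z,z)^\top$ if $j=n$, and $\bfz=(z,z,z,z+w)^\top$ with $w=u_n(v-u)>0$ if $j<n$. Then
\[
f_S(u_n\bfone+\bfz/u_n)=f_S(u_n\bfone)\exp\Bigl(-\bfq^\top\bfz-\frac{\bfz^\top\bfSigma_S^{-1}\bfz}{2u_n^2}\Bigr),\qquad
f_S(u_n\bfone)\sim\varphi_n(s)\Bigl(\frac{u_n}n\Bigr)^{|S|-2}.
\]
The change of variables contributes the factor $u_n^{2-|S|}$. Up to the ignored region, $J_{ij}$ is therefore $(1+o(1))\varphi_n(s)n^{2-|S|}$ times the integral of the above exponential against $G$. By \eqref{eq:G} with $p$ large, the integrand is at most $Ce^{-|z|}$ if $j=n$, and at most $Ce^{-|z|-w/3}$ if $j<n$. This proves (b).

(c) Fix $z$ and $w$. There are $O(\ell)$ indices $k\notin S\cup F$. For each of them, $Y_k$ has conditional variance at most one and conditional mean
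\[
u_n\Bigl(\sum_{l\in S}s_{|k-l|}\,q_l+o(1)\Bigr).
\]
The index $k$ is within distance $\ell/2$ of at most one cluster. By \eqref{eq:sh}, the sum is at most $\max\{r,2tr/(1+s)\}+o(1)$, where the second entry is needed only for a cluster of two points. For such a cluster we have $r=0$ or $s=tr+o(1)$, because its gap is a leading lag. In all cases the sum is at most $2r/(1+r)+o(1)=1-\beta+o(1)$. So the conditional probability that one of these $Y_k$ exceeds $u$ is at most $n^{\eta-\beta^2+o(1)}$, which tends to zero. By Lemma \ref{lem:far}, $G\to\exp(-e^{-z})$.

If $j<n$, then $n$ is not an end of a short gap, so $q_n\to1$. The result now follows by dominated convergence, along subsequences on which $s$ converges, from $\int_\R\exp(-bz-e^{-z})\diff z=\Gamma(b)$ and $\int_0^\infty e^{-w}\diff w=1$.
\end{proof}

We can now determine the contribution of each lag to $\Delta_n$. Put $\psi(s)=a(s)\Gamma(a(s)+1)/2$.

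\begin{prop}\label{prop:lags}
There are functions $W_h=W_{h,n}(t)$ such that
\begin{equation}\label{eq:lags}
\Delta_n=\sum_{h=1}^nd_h\int_0^1W_h\diff t+O(n^{-2-\beta-\eta})
\end{equation}
and
\begin{align}
W_n&\sim u_n^2n^{-2},\label{eq:W1}\\
W_h&=u_n^2n^{-3}\{2-6h/n+o(1)\},&&\ell<h<n-\ell,\label{eq:W2}\\
|W_h|+|W_{n-h}|&=O(\varphi_n(s_h)/n),&&1\le h\le\ell,\label{eq:W3}\\
W_h&\sim\psi(s_h)\varphi_n(s_h)/n,&&1\le h\le\ell,\ h\text{ leading}.\label{eq:W4}
\end{align}
\end{prop}
\begin{proof}
As in \citet{FKP}, $P(t)$ is an orthant probability for the differences $Y_k-Y_0$. These have variances $\sigma_k^2=2(1-s_k)$ and correlations
\[
\gamma_{ij}=\frac{1+s_{j-i}-s_i-s_j}{\sigma_i\sigma_j},\qquad i<j.
\]
Differentiation in $t$ gives
\[
\sigma_i\sigma_j\gamma_{ij}'=d_{j-i}-\lambda_{ij}d_i-\lambda_{ji}d_j,\qquad
\lambda_{ij}=\frac12+\frac{s_j-s_{|j-i|}}{2(1-s_i)} .
\]
The $\lambda_{ij}$ are bounded, and $\lambda_{ij}\to1/2$ if $j>\ell$ and $|j-i|>\ell$. The density of $(Y_i-Y_0,Y_j-Y_0)$ at the origin is $\phi_2(0,0;\gamma_{ij})/(\sigma_i\sigma_j)$. Its product with the conditional probability of the remaining constraints is $J_{ij}$. So (F1) yields
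\[
P'(t)=\sum_{1\le i<j\le n}\pm J_{ij}\,(d_{j-i}-\lambda_{ij}d_i-\lambda_{ji}d_j),
\]
with the minus sign exactly when $j=n$.

There are $O(\ell^2)$ pairs $(i,j)$ with two short gaps. By Lemma \ref{lem:ties}(a) and $3\eta<\beta/3$, they contribute $O(n^{-2-\beta-\eta})$. From now on we replace their $J_{ij}$ by zero. Collecting the coefficients of $d_h$ gives \eqref{eq:lags}, with $W_n=\sum_{j<n}\lambda_{nj}J_{jn}$ and
\begin{equation}\label{eq:Wh}
W_h=\sum_{i<n-h}J_{i,i+h}-J_{n-h,n}-\sum_{j<n,\,j\ne h}\lambda_{hj}J_{hj}+\lambda_{hn}J_{hn},\qquad h<n.
\end{equation}
If there is no short gap, Lemma \ref{lem:ties} gives $J_{in}\sim2u_n^2n^{-3}$, and $J_{ij}\sim6u_n^2n^{-4}$ for $j<n$. If there is one, these quantities are at most $n^{-2-\beta+o(1)}$ and $n^{-3-\beta+o(1)}$, respectively.

In $W_n$, and in the two sums of \eqref{eq:Wh} for $\ell<h<n-\ell$, only $O(\ell)$ terms have a short gap. They are negligible since $\eta<\beta$. This gives \eqref{eq:W1}. It also gives \eqref{eq:W2}, because the four parts of \eqref{eq:Wh} add up to
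\[
u_n^2n^{-3}\{6(1-h/n)-2-3+1+o(1)\}.
\]

Now let $h\le\ell$. Every non-zero term of $W_h$ or $W_{n-h}$ has exactly one short gap, of length $h$. So \eqref{eq:W3} follows from Lemma \ref{lem:ties}(b). In $W_h$ this gap joins two of the tied points, the coefficients $\lambda_{hj}$ tend to $1/2$, and each sum has $n-O(\ell)$ non-zero terms. If $h$ is leading, Lemma \ref{lem:ties}(c) gives, with $a=a(s_h)$,
\[
W_h=\frac{\varphi_n(s_h)}n\Bigl\{\Gamma(a+2)-\Gamma(a+1)-\tfrac12\Gamma(a+2)+\tfrac12\Gamma(a+1)+o(1)\Bigr\}.
\]
This is \eqref{eq:W4}.
\end{proof}

When $r>0$ the expansion takes a simpler form. Let $m$ be the number of lags with $\rho_h=r$, so that $1\le m<\infty$. Put
\begin{equation}\label{eq:Bn}
B_n=\frac{m\,\Gamma(2+\beta)}{\sqrt\beta}\,(4\pi\log n)^{-r/(1+r)}\,n^{-2-\beta},\qquad b_n=\frac{n^2B_n}{2\log n}.
\end{equation}
The long lags enter through the bounded sequences
\[
y_n=\frac1n\sum_{h=1}^n\rho_h-c_n,\qquad L_n=\rho_n-c_n-4y_n,\qquad
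A_n=|L_n|+\frac1n\sum_{k\ge1}|L_k|\min\Bigl(1,\frac{n^2}{k^2}\Bigr).
\]
Direct calculation gives $y_1=L_1=L_2=0$.

\begin{prop}\label{prop:main}
For $n\ge2$,
\begin{equation}\label{eq:inv}
c_n-c_{n-1}=\frac{2y_n}{n-1}=-\sum_{k>n}\frac{2L_k}{(k-1)(k-2)}.
\end{equation}
If $r>0$, then
\begin{equation}\label{eq:main}
\frac{n^2\Delta_n}{2\log n}=b_n+L_n+o(b_n+A_n).
\end{equation}
\end{prop}
\begin{proof}
Let $\mu_n=c_n+y_n$, the mean of $\rho_1,\dots,\rho_n$. The definitions give
\[
(n+1)c_n-(n-1)c_{n-1}=2\mu_n,\qquad n\mu_n-(n-1)\mu_{n-1}=\rho_n .
\]
The first relation is the first equality in \eqref{eq:inv}. Together they give $(n-2)y_n-(n-1)y_{n-1}=L_n$. Divide this by $(n-1)(n-2)$ for $n\geq3$ and sum, using that $y_n$ is bounded. This gives the second equality.

Let $r>0$. We split the sum in \eqref{eq:lags}. By \eqref{eq:W4} and Laplace's method at $s=r$, each of the $m$ leading lags contributes
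\[
\frac{1+o(1)}n\int_{c_n}^r\psi(s)\varphi_n(s)\diff s\sim\frac{\psi(r)(1+r)^2\varphi_n(r)}{nu_n^2}\sim\frac{B_n}m .
\]
Here we used $e^{-u_n^2}\sim4\pi n^{-2}\log n$. For every $\eps>0$, only finitely many $\rho_h$ exceed $\eps$. Since $\eta<1-\beta$, the sum of $\varphi_n(s_h)$ over the non-leading $h\le\ell$ is thus $O(n^{-1-\beta-\delta})$ for some $\delta>0$. By \eqref{eq:W3}, these lags contribute $o(B_n)$. It also follows that $\sum_{h\le\ell}|W_{n-h}|=O(\varphi_n(r)/n)=O(B_n\log n)$. As $d_{n-h}=o(1/\log n)$, the lags $n-h$ with $1\le h\le\ell$ contribute $o(B_n)$ too.

For the other lags we use \eqref{eq:W1} and \eqref{eq:W2}. Extending the sum that comes from \eqref{eq:W2} to all $h\le n$ costs $O(\ell n^{-3}\log n)=o(B_n)$. With $\omega_n=n^{-1}\sum_{h\le n}|d_h|$ we obtain
\[
\frac{n^2\Delta_n}{2\log n}=b_n+d_n+\frac1n\sum_{h=1}^n\Bigl(2-\frac{6h}n\Bigr)d_h+o(b_n+|d_n|+\omega_n).
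\]
By the choice $c=c_n$, we have $\sum_h(n+1-h)d_h=0$ and $\sum_hd_h=ny_n$. So the average in the last display equals $-(4+6/n)y_n$. Moreover $d_n=L_n+4y_n$ and $|y_n|\le\omega_n$. It remains to show that $\omega_n\le CA_n$.

We have $|\rho_h-c_n|\le|\rho_h-c_h|+\sum_{h<k\le n}|c_k-c_{k-1}|$, and \eqref{eq:inv} gives $|y_h|\le Ch\sum_{k>h}|L_k|/k^2$. Summing over $h$ and using \eqref{eq:inv} again,
\[
n\omega_n\le\sum_{h\le n}(|L_h|+6|y_h|)\le C\sum_{k\ge1}|L_k|\frac{\min(k,n)^2}{k^2}\le CnA_n.\qedhere
\]
\end{proof}

The error in \eqref{eq:main} is controlled by $L$ itself, and not by the possibly much larger sequence $\rho$. This is the reason for interpolating from the exchangeable vector with correlation $c_n$.

\subsection{Asymptotic results for the time of the second record}\label{sec:tail}

By \eqref{eq:inv}, $L_n$ is $\binom{n-1}2$ times the second difference of $c_n$. Informally, if $L_n$ cancelled $b_n$ in \eqref{eq:main}, then $c_n$ would be concave with limit zero, and hence negative and roughly of order $n^{-\beta}$. This is incompatible with $c_n>-1/n$. The proof of part (i) below makes this argument precise, with no regularity assumption on the correlations.

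\begin{theorem}\label{thm:tail}
Let $\{X_n\}$ be a SSG sequence with $\rho_n\log n\to0$. Let $r=\sup_{h\ge1}\rho_h$, and let $\nu$ be the number of lags $h\ge1$ with $\rho_h\ne0$.
\begin{itemize}
\item[(i)] If $r>0$, then, with $B_n$ and $b_n$ as in \eqref{eq:Bn},
\[
\limsup_{n\to\infty}\Delta_n/B_n\ge1 .
\]
If moreover $\rho_n=o(b_n)$, then $\Delta_n\sim B_n$.
\item[(ii)] If $r=0$ and $\nu<\infty$, then $n^3\Delta_n\to-2\nu$.
\item[(iii)] If $r=0$ and $\nu=\infty$, then $\liminf_{n\to\infty}n^3\Delta_n=-\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The sequence $b_n$ is regularly varying with index $-\beta\in(-1,0)$. If $\rho_n=o(b_n)$, then (F4) shows in turn that $c_n$, $y_n$, $L_n$ and $A_n$ are $o(b_n)$. So $\Delta_n\sim B_n$ by \eqref{eq:main}.

In the general case, suppose that $\limsup\Delta_n/B_n<1-2\delta$ for some $\delta>0$. For every $\eps>0$, \eqref{eq:main} then gives $L_n+\delta b_n\le\eps A_n$ for all large $n$. In particular $|L_n|=2\max(L_n,0)-L_n\le2\eps A_n-L_n$. Adding the two inequalities,
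\begin{equation}\label{eq:onesided}
|L_n|+\delta b_n\le3\eps A_n-2L_n,\qquad n\ge n_0(\eps).
\end{equation}
We sum this against suitable weights. Fix $\zeta\in(\beta,1)$. For integers $2\le N\le N'$ put
\[
g_k=\min(k,N)^\zeta\min(1,N'/k)^{1/2},\qquad w_n=\frac2{(n-1)(n-2)}\sum_{k=2}^{n-1}g_k\quad(n\ge3).
\]
For $k\le n$ we have $(k/n)^\zeta\le g_k/g_n\le(n/k)^{1/2}$. Hence, with constants that depend only on $\zeta$,
\[
C^{-1}\frac{g_n}n\le w_n\le C\frac{g_n}n,\qquad
\sum_{n\ge3}\frac{w_n}n\min\Bigl(1,\frac{n^2}{k^2}\Bigr)\le C\Bigl(\sum_{n<k}\frac{g_n}{k^2}+\sum_{n\ge k}\frac{g_n}{n^2}\Bigr)\le Cw_k\quad(k\ge3).
\]
The weights are summable, $L$ is bounded and $L_1=L_2=0$. Therefore
\begin{equation}\label{eq:schur}
\sum_{n\ge3}w_nA_n\le C_1\sum_{n\ge3}w_n|L_n|<\infty,
\end{equation}
where $C_1$ depends only on $\zeta$. Next, Fubini's theorem, \eqref{eq:inv} and summation by parts give
\[
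\sum_{n\ge3}w_nL_n=\sum_{k\ge2}g_k(c_{k-1}-c_k)=g_2c_1+\sum_{k\ge2}c_k(g_{k+1}-g_k).
\]
For $k<N$ we have $0\le g_{k+1}-g_k\le k^{\zeta-1}$, and $c_k>-1/k$ by \eqref{eq:cn}. The sequence $g_k$ is constant between $N$ and $N'$, and then decreases from $N^\zeta$ to zero. Thus
\begin{equation}\label{eq:positivity}
\sum_{n\ge3}w_nL_n\ge-2-\sum_{k\ge2}k^{\zeta-2}-N^\zeta\sup_{k\ge N'}|c_k| .
\end{equation}
Given $N$, choose $N'$ so that $N^\zeta\sup_{k\ge N'}|c_k|\le1$. Take $\eps=1/(3C_1)$, multiply \eqref{eq:onesided} by $w_n$ and sum over $n\ge3$. Since $w_n\le Cn^{\zeta-1}$, the indices $n<n_0(\eps)$ cause an error that is bounded uniformly in $N$. By \eqref{eq:schur} and \eqref{eq:positivity}, $\delta\sum_nw_nb_n$ is bounded uniformly in $N$. Hence so is $\sum_{3\le n\le N}n^{\zeta-1}b_n$. This is impossible, because $\zeta>\beta$.

(ii) Now $\beta=1$, $d_h=\rho_h\le0$, and every lag is leading. By \eqref{eq:W4} and Laplace's method at $s=0$, a fixed lag with $\rho_h<0$ contributes to \eqref{eq:lags} the amount
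\[
-\frac{1+o(1)}n\int_{\rho_h}^0\psi(s)\varphi_n(s)\diff s\sim-\frac{\psi(0)\varphi_n(0)}{nu_n^2}\sim-\frac2{n^3}.
\]
The remainder in \eqref{eq:lags} is $o(n^{-3})$, and (ii) follows.

(iii) The inequality $c_n>-1/n$ now reads $\sum_{h\le n}\{1-h/(n+1)\}|\rho_h|<1/2$. So the correlations are summable. For large $n$, the terms of \eqref{eq:lags} with $h\le n/4$ or $h=n$ are non-positive, by \eqref{eq:W1}, \eqref{eq:W2} and \eqref{eq:W4}. For the other lags $W_h=O(n^{-3}\log n)$, by \eqref{eq:W2}, \eqref{eq:W3} and the bound $\varphi_n(s_k)\le C\varphi_n(0)$. Keep any fixed number $k$ of lags with $\rho_h<0$ and evaluate them as in (ii). We obtain
\[
n^3\Delta_n\le-2k+o(1)+C\log n\sum_{n/4<h\le n}|\rho_h| .
\]
For $n=4^j$, the last sums are the terms of a convergent series in $j$. Their products with $j$ therefore have lower limit zero. Hence $\liminf n^3\Delta_n\le-2k$ for every $k$.
\end{proof}

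\begin{cor}\label{cor:gap}
Let $\{X_n\}$ be a SSG sequence with $\rho_n\log n\to0$. Then $\Delta_n=O(n^{-3})$ if and only if only finitely many correlations are non-zero and these are negative. If $\limsup n^3|\Delta_n|<2$, the sequence is iid. In particular, it is iid if $\Pr(R_n=1)=1/n$ for all sufficiently large $n$.
\end{cor}
\begin{proof}
If $r>0$, then $n^3B_n\to\infty$. So $n^3\Delta_n$ is bounded only in case (ii) of Theorem \ref{thm:tail}, where its limit is $-2\nu$. The last assertion follows from \eqref{eq:rev1}.
\end{proof}

\begin{rem}
Under \eqref{eq:berman} we have $T(2)<\infty$ almost surely, so $\Pr(R_n=1)-1/n=\sum_{k\ge n}\Delta_k$. If $r>0$ and $\rho_n=o(b_n)$, this gives
\begin{equation}\label{eq:pn}
\Pr(R_n=1)=\frac1n+(1+o(1))\,\frac{m\,\Gamma(1+\beta)}{\sqrt\beta}\,(4\pi\log n)^{-r/(1+r)}\,n^{-2/(1+r)} .
\end{equation}
In case (ii) it gives $\Pr(R_n=1)=1/(n+\nu+o(1))$. Exchangeable sequences show that Corollary \ref{cor:gap} needs some decay of the correlations. We do not know whether $\rho_n\to0$ is enough.
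\end{rem}

When the long lags dominate, the tail of $T(2)$ determines the asymptotic behavior of the correlations. No monotonicity is assumed.

\begin{theorem}\label{thm:long}
Let $\{X_n\}$ be a SSG sequence with $\rho_n\log n\to0$ and $r>0$. Let $\tau_n>0$ be regularly varying with index $-\alpha$, where $0<\alpha<1$, and suppose that $b_n=o(\tau_n)$. Then
\[
\rho_n\sim\tau_n\quad\Longleftrightarrow\quad\Delta_n\sim2C_\alpha\,\frac{\tau_n\log n}{n^2},\qquad\text{where }C_\alpha=\frac{\alpha(1+\alpha)}{(1-\alpha)(2-\alpha)} .
\]
\end{theorem}
\begin{proof}
If $\rho_n\sim\tau_n$, then (F4) gives $c_n+y_n\sim\tau_n/(1-\alpha)$ and $c_n\sim2\tau_n/\{(1-\alpha)(2-\alpha)\}$. Hence $L_n\sim C_\alpha\tau_n$ and $A_n=O(\tau_n)$, and \eqref{eq:main} gives the claim.

Conversely, the assumption on $\Delta_n$ and \eqref{eq:main} give
\begin{equation}\label{eq:mercer}
L_n=C_\alpha\tau_n+o(\tau_n+A_n).
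\end{equation}
For $\theta>0$ the number $Q_\theta=\sup_n|L_n|/(\tau_n+\theta)$ is finite. By (F4), $A_n\le CQ_\theta(\tau_n+\theta)$ with $C$ independent of $\theta$. So \eqref{eq:mercer} yields $Q_\theta\le C'+Q_\theta/2$, with $C'$ independent of $\theta$. Letting $\theta\to0$ shows that $L_n$ and $A_n$ are $O(\tau_n)$. Hence $L_n\sim C_\alpha\tau_n$ by \eqref{eq:mercer}. From \eqref{eq:inv}, (F4) and $c_n\to0$ we now get
\[
y_n\sim-\frac{L_n}{1+\alpha},\qquad c_n=-\sum_{k>n}\frac{2y_k}{k-1}\sim\frac{2L_n}{\alpha(1+\alpha)} .
\]
Therefore $\rho_n=L_n+4y_n+c_n\sim L_n/C_\alpha\sim\tau_n$.
\end{proof}

We illustrate Theorems \ref{thm:tail} and \ref{thm:long} with three standard families.

\begin{example}[First-order models]
For the autoregressive sequence with $\rho_h=\rho^h$, $0<|\rho|<1$, formula \eqref{eq:pn} holds with $m=1$ and $r=\max(\rho,\rho^2)$. For $\rho=1/2$ it reads
\[
\Pr(R_n=1)-1/n\sim\sqrt3\,\Gamma(4/3)\,(4\pi\log n)^{-1/3}n^{-4/3}.
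\]
For a first-order moving average with $\rho_1<0$ we have $n^3\Delta_n\to-2$, whatever the value of $\rho_1$. So the constant $2$ in Corollary \ref{cor:gap} is best possible.
\end{example}

\begin{example}[Fractional Gaussian noise]
Let the Hurst index be $H\in(1/2,1)$. The correlations are of order $n^{-\alpha}$ with $\alpha=2-2H$, and $r=\rho_1=2^{2H-1}-1$. Thus $\beta=2^\alpha-1<\alpha$, and \eqref{eq:pn} holds with $m=1$. Despite the long memory, the correction to $1/n$ comes from the first lag alone. For $H<1/2$ all correlations are negative, and Theorem \ref{thm:tail}(iii) applies.
\end{example}

\begin{example}[Fractionally integrated noise]
Let the memory parameter be $\delta\in(0,1/2)$. The correlations are asymptotic to a positive multiple of $n^{-\alpha}$ with $\alpha=1-2\delta$, and $r=\rho_1=\delta/(1-\delta)$. Here $\beta=\alpha$, and $b_n$ is of order $n^{-\alpha}(\log n)^{-1-\delta}$. The long lags now dominate, and Theorem \ref{thm:long} gives $\Delta_n\sim2C_\alpha\rho_nn^{-2}\log n$.
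\end{example}

\section{Identification of multivariate Gaussian sequences}\label{sec:multi}

Let $\bfX_n=(X_n^{(1)},\dots,X_n^{(d)})$, $n\ge1$, be a zero-mean Gaussian sequence in $\R^d$ with stationary increments and no ties in any component. Write $\xi_k^{(i)}$ for the increments of the $i$-th component and $T^{(i)}$ for the time of its second record. Such a sequence need not be reversible. The record times nevertheless recover its cross-correlations in both directions of time.

\begin{theorem}
The laws of the pairs $(T^{(i)},T^{(j)})$, $1\le i,j\le d$, determine the law of the increments of $\{\bfX_n\}$ up to a positive scale factor in each component. Among stationary sequences with unit variances whose auto- and cross-correlations tend to zero, they determine the law of $\{\bfX_n\}$.
\end{theorem}
\begin{proof}
Rescale the components so that all increments have unit variance. By Theorem \ref{thm:ident}, the law of the increments of each component is determined. Fix $i\ne j$ and $n\ge1$, and suppose that $\E(\xi_1^{(i)}\xi_k^{(j)})$ is determined for $1\le k<n$. Put $U=\xi_1^{(i)}$, $V=\xi_n^{(j)}$ and $\bfZ=(\xi_1^{(j)},\dots,\xi_{n-1}^{(j)})$. The laws of $(U,\bfZ)$ and $(V,\bfZ)$ are then determined, and
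\[
\Pr(T^{(i)}=2,\,T^{(j)}=n+1)=\Pr\Bigl(U>0,\ V>-\sum_{k<n}\xi_k^{(j)},\ T^{(j)}>n\Bigr).
\]
The event $\{T^{(j)}>n\}$ depends only on $\bfZ$, and it has positive probability by \eqref{eq:rev1}. By Lemma \ref{lem:mono}, $\E(\xi_1^{(i)}\xi_n^{(j)})$ is determined. Induction gives all non-negative lags, and exchanging $i$ and $j$ gives the negative ones.

In the stationary case, Corollary \ref{cor:ident}(i) determines the autocorrelations, and hence the variances of the original increments. Their cross-covariances are then known. These are, up to sign, the second differences of the cross-correlation functions of $\{\bfX_n\}$. A function on $\mathbb Z$ that vanishes at infinity is determined by its second differences, which completes the proof.
\end{proof}

\end{document}
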